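\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Mixture-of-Experts in Continual Learning:\\ A Counterexample and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continual learning (CL), training on a new task can erase what was learned from old ones. A Mixture-of-Experts (MoE) model tries to prevent this by sending different tasks to different experts. The main theorem of Li, Lin, Duan, Liang and Shroff (ICLR 2025) bounds the forgetting and generalization error of such a model in overparameterized linear regression. We set out to simplify its proof, but the theorem cannot be proved as stated: all three of its assertions fail by constant factors on one instance with two tasks, on which the gate never learns to separate them. We prove two corrected versions, each in less than a page and from the same Pythagorean identity. The first grants the isotropy and expert specialization that the original argument relies on. It supplies the terms missing from the forgetting formulas and recovers the generalization bound unchanged once training lasts twice as long as exploration. The second concerns the original data model and algorithm. It bounds both metrics by $\mathcal{O}(1/T)$ after $T$ rounds on the event that the experts specialize.
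\end{abstract}

\section{Introduction}

A continual learner meets its tasks one at a time and has to remain accurate on those it has already seen. A single model often does not, because each new task overwrites parameters that earlier tasks needed. This is \emph{catastrophic forgetting} \cite{mccloskey,kirkpatrick}.

The sparsely gated Mixture-of-Experts (MoE) model \cite{shazeer,fedus} suggests a remedy, since its gate can keep conflicting tasks apart. Li, Lin, Duan, Liang and Shroff \cite{li} studied this idea for overparameterized linear regression. Their main result, \cite[Theorem~1]{li}, makes three assertions: a bound on forgetting during an exploration period of $T_1$ rounds, an exact $1/(t-1)$ decay of forgetting afterwards, and a bound on the final generalization error. Its proof passes through a long analysis of the gate.

Our aim was a simpler proof of that theorem at full strength. \textbf{We do not give one, because the theorem is false as stated.} We prove the following instead.

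We give \emph{a counterexample to all three assertions} (Theorem~\ref{thm:false}). It has two tasks with opposite feature signals, allows any fixed number of experts, and runs the algorithm of \cite{li} with parameters in the prescribed ranges. The gate updates that should produce specialization telescope, and routing stays nearly uniform. No other choice of the parameters rescues any of the assertions (Proposition~\ref{prop:all}).

We prove \emph{a corrected theorem in the original form} (Theorem~\ref{thm:ideal}), for isotropic data and a router that explores uniformly and then specializes. Each forgetting formula acquires one explicit term. The generalization bound holds as printed when $T\ge 2T_1$.

Finally, we prove \emph{bounds for the original data model and algorithm} (Theorem~\ref{thm:learned}). They need no analysis of the gate and no condition on the number of experts. They give the intended $\mathcal{O}(1/T)$ bound on the event that the experts specialize. In both corrected theorems specialization is a hypothesis for this decay, and the counterexample shows that it does not follow from the assumptions of \cite{li}.

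\section{Related work}

\textbf{Continual learning.} Evron et al.\ \cite{evron} treat continual linear regression as a sequence of projections and relate it to the Kaczmarz method. The identity in our Lemma~\ref{lem:step} is the standard tool of that viewpoint. Lin et al.\ \cite{lin} compute the expected forgetting and generalization error of a single model under Gaussian features. The recursion \eqref{eq:unroll} behind Theorem~\ref{thm:ideal} is theirs, and it is also used in \cite{li}. In Theorem~\ref{thm:learned} we bound a cumulative error by a squared path length, an idea from the dynamic regret analysis of Zhang et al.\ \cite{zhang}.

\textbf{Mixture-of-Experts model.} Noisy sparse gating, top-$1$ routing and the load-balancing loss come from \cite{shazeer,fedus}. Chen et al.\ \cite{chen} prove that a router can learn cluster structure in a classification problem. Candocia et al.\ \cite{candocia} prove convergence of gradient EM for gated linear experts. These works use other training rules, and our counterexample does not concern them.

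\textbf{MoE in CL.} The closest work is \cite{li}, from which we take the model, the algorithm, the metrics and the division of training into two periods. Li and Duan \cite{liduan} adapt that framework to mobile edge computing; we do not examine their results. We know of no other proof of \cite[Theorem~1]{li} and of no earlier correction.

\section{Problem setting and MoE model design}\label{sec:model}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $[M]$ for $\{1,\dots,M\}$, and $\one$ for an indicator. For a vector, $\mathcal{O}(\cdot)$ bounds its norm.

\subsection{CL in linear models}

There are $N$ tasks and $T$ rounds. Task $n$ has a ground truth $\w_n\in\mathbb{R}^d$ and its own feature signal $\bm{v}_n\in\mathbb{R}^d$. The assumptions of \cite{li} are $\|\w_n-\w_{n'}\|_\infty=\mathcal{O}(\sigma_0)$ and $\|\bm{v}_n\|_\infty=\mathcal{O}(1)$, where $\sigma_0\in(0,1)$. Each round provides $s<d$ samples, and $r:=1-s/d$.

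\begin{definition}[{\cite[Definition 1]{li}}]\label{def:data}
Independently in each round $t$, draw a uniform task $n_t$, a bounded scale $\beta_t>0$, and $s-1$ samples from $\mathcal{N}(\bm{0},\sigma_t^2\bI)$. These samples and $\beta_t\bm{v}_{n_t}$ are the columns of $\mathbf{X}_t\in\mathbb{R}^{d\times s}$. The labels are $\mathbf{X}_t^\top\w_{n_t}$.
\end{definition}

We take $\sigma_t>0$, which the matrix inverse in the update rule of \cite{li} requires when $s\ge2$. Let $\bP_t$ be the orthogonal projection onto the column span of $\mathbf{X}_t$, and let $\x_t$ be the sum of its columns.

\subsection{Structure and training of the MoE model}\label{sec:alg}

We restate Algorithm~1 of \cite{li}.

\textbf{Expert model.} The $M$ experts start at $\w_0^{(m)}=\bm{0}$. In round $t$ only the selected expert $m_t$ changes. It moves to the nearest model that fits the data:
\begin{equation}\label{eq:update}
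\w_t^{(m_t)}=\w_{t-1}^{(m_t)}+\bD_t,\qquad \bD_t:=\bP_t\big(\w_{n_t}-\w_{t-1}^{(m_t)}\big).
\end{equation}
Let $L_t^{(m)}$ count the rounds up to $t$ in which expert $m$ is selected.

\textbf{Gating network.} The gate parameters start at $\bth_1^{(m)}=\bm{0}$. The gate outputs are $h_t^{(m)}=\langle\bth_t^{(m)},\x_t\rangle$, and their softmax is $\pi_t^{(m)}$. The router selects
\[
m_t=\arg\max_m\big\{h_t^{(m)}+\xi_t^{(m)}\big\},
\]
where the perturbations $\xi_t^{(m)}$ are independent and uniform on $[0,\lambda]$. The gate then takes a gradient step on the sum of a locality loss and a load-balancing loss. Written out, as in \cite[Appendix~D]{li}, the step is
\begin{equation}\label{eq:gate}
\bth_{t+1}^{(m)}=\bth_t^{(m)}-\eta\,\pi_t^{(m_t)}\big(\one\{m=m_t\}-\pi_t^{(m)}\big)\,c_t\x_t,
\qquad c_t:=\|\bD_t\|+\frac{\alpha M L_t^{(m_t)}}{t^2}.
\end{equation}
The first term of $c_t$ comes from the locality loss and the second from load balancing.

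\textbf{Early termination.} Let $T_1=\lceil M/\eta\rceil$; throughout, $2\le T_1\le T$. In each round $t>T_1$, before the gate step, every expert with $|h_t^{(m)}-h_t^{(m_t)}|<\Gamma$ receives a permanent flag. Once all experts are flagged, the gate is frozen. The experts continue to follow \eqref{eq:update}. The prescribed ranges are $\eta,\alpha=\mathcal{O}(\sigma_0^{1/2})$, $\lambda=\Theta(\sigma_0^{5/4})$ and $\Gamma=\mathcal{O}(\sigma_0^{5/4})$.

We call a router \emph{admissible} if $m_t$ is a function of the earlier rounds, of $(n_t,\beta_t,\x_t)$, and of fresh independent randomness. The router above is admissible for all parameter values. Let $\mathcal{H}_t$ be the $\sigma$-field generated by the earlier rounds and $(n_t,\beta_t,\x_t,m_t)$.

\section{Theoretical results on MoE training for CL}

This section establishes one fact about the experts and one about the gate. The first is the only lemma needed for our corrected theorems.

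\begin{lemma}\label{lem:step}
1) For any routing and any $\z\in\mathbb{R}^d$,
\begin{equation}\label{eq:pyth}
\|\w_t^{(m_t)}-\z\|^2=\|(\bI-\bP_t)(\w_{t-1}^{(m_t)}-\z)\|^2+\|\bP_t(\w_{n_t}-\z)\|^2 .
\end{equation}
2) If $s\ge3$ and the router is admissible, then with $\rho:=r+2/d<1$,
\[
\E\big[\|\w_t^{(m_t)}-\w_{n_t}\|^2\,\big|\,\mathcal{H}_t\big]\le\rho\,\|\w_{t-1}^{(m_t)}-\w_{n_t}\|^2 .
\]
\end{lemma}

See Appendix~\ref{app:step} for the proof. Taking $\z=\w_{n_t}$ in \eqref{eq:pyth} shows that training never moves an expert away from the current ground truth. In contrast to \cite[Lemma~3]{li}, a repeated task does move the expert. The samples are fresh, so for $s\ge2$ we have $\bD_t\ne\bm0$ almost surely unless the expert is already exact.

To study the gate we use an instance in which the experts are trivial to track.

\begin{definition}[Antipodal instance]\label{def:anti}
Let $\uu$ be the first coordinate vector and let $\mu\in\{0,1\}$. There are two tasks, labeled $n=\pm1$, with
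\[
\bm{v}_n=n\uu,\qquad \w_n=(\mu+n\sigma_0)\uu,\qquad \beta_t=1,\qquad\sigma_t=\sigma>0 .
\]
\end{definition}

For $\mu=0$ the signals are a common multiple of the ground truths, as in the synthetic experiments of \cite{li}. Since $\bP_t\uu=\uu$, induction on \eqref{eq:update} keeps every expert on the line through $\uu$ and gives
\begin{equation}\label{eq:last}
\w_t^{(m_t)}=\w_{n_t}.
\end{equation}
Thus each expert stores the last task it received. A linear gate could separate these two signals, but the trained gate does not.

\begin{proposition}\label{prop:gate}
Fix $M\ge2$. Take the antipodal instance with $\mu=0$ and $sd\sigma^2\le\sigma_0^3$. Run the algorithm for $T=2T_1$ rounds with $\eta=\sigma_0^{1/2}$, $\lambda=\sigma_0^{5/4}$, $0\le\alpha\le\sigma_0$ and any $\Gamma$. Let $m_t^\circ:=\arg\max_m\xi_t^{(m)}$. Then
\[
\max_{t\le T}\PP(m_t\ne m_t^\circ)\to0\qquad\text{as }\sigma_0\to0 .
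\]
\end{proposition}

See Appendix~\ref{app:gate} for the proof. The reason is that $\|\bD_t\|\bm{v}_{n_t}=\bD_t$ in this instance. The locality terms in \eqref{eq:gate} therefore telescope to $\mathcal{O}(\eta\sigma_0)$, which is much smaller than $\lambda$.

The proof of \cite[Theorem~1]{li} relies, through \cite[Proposition~1]{li}, on the \emph{specialization event}
\[
\mathcal{S}:=\{\text{no expert receives two different tasks in rounds }T_1+1,\dots,T\}
\]
having probability $1-o(1)$. In the setting of Proposition~\ref{prop:gate} we have instead $\PP(\mathcal{S})\to0$. Indeed, the $m_t^\circ$ are independent, uniform, and independent of the tasks. On any $J$ given rounds they agree with the true routes with probability $1-o(1)$, and they send both tasks to expert~$1$ with probability tending to one as $J\to\infty$.

\section{Theoretical results on forgetting and generalization}

For $\tau\le t$, let $\err_{\tau,t}:=\|\w_t^{(m_\tau)}-\w_{n_\tau}\|^2$ be the error at time $t$ on the task of round $\tau$. \emph{Forgetting} and \emph{overall generalization error} are
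\[
F_t:=\frac1{t-1}\sum_{\tau=1}^{t-1}(\err_{\tau,t}-\err_{\tau,\tau}),\qquad
G_T:=\frac1T\sum_{\tau=1}^T\err_{\tau,T}.
\]
Put
\[
A:=\frac1N\sum_n\|\w_n\|^2,\qquad B:=\frac1{N^2}\sum_{n\ne n'}\|\w_n-\w_{n'}\|^2,\qquad b(L):=r^LA+(1-r^L)B .
\]
Since $B=2A-2\|\frac1N\sum_n\w_n\|^2\le2A$, we always have $b(L)\ge B/2$. In this notation, \cite[Theorem~1]{li} asserts that if $M=\Omega(N\ln N)$, then
\begin{align}
\E[F_t]&<\frac1{t-1}\sum_{\tau=1}^{t-1}\Big\{b\big(L_t^{(m_\tau)}\big)-b\big(L_\tau^{(m_\tau)}\big)\Big\}&&(2\le t\le T_1),\tag{C1}\label{C1}\\
\E[F_t]&=\frac{T_1-1}{t-1}\,\E[F_{T_1}]&&(T_1<t\le T),\tag{C2}\label{C2}\\
\E[G_T]&<\frac1T\sum_{\tau=1}^Tb\big(L_{T_1}^{(m_\tau)}\big).\tag{C3}\label{C3}
\end{align}
The right sides of \eqref{C1} and \eqref{C3} are random. Our counterexamples bound them for every realization. They therefore apply whether one averages the right sides or conditions the left sides on the routes.

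\begin{theorem}\label{thm:false}
In the setting of Proposition~\ref{prop:gate}, let $d\ge2sT_1$. As $\sigma_0\to0$, each of $\E[F_{T_1}]$, $\E[F_T]$ and $\E[G_T]$ equals $(1+o(1))B$. The right sides of \eqref{C1} at $t=T_1$, of \eqref{C2} at $t=T$, and of \eqref{C3} are at most
\[
\tfrac12B,\qquad\big(\tfrac12+o(1)\big)B,\qquad\tfrac34B,
\]
respectively. Hence all three assertions fail for small $\sigma_0$.
\end{theorem}

See Appendix~\ref{app:false} for the proof. Here $N=2$ and $M$ is arbitrary, so the hypothesis $M=\Omega(N\ln N)$ can be met with any constant. The load-balancing weight $\alpha\le\sigma_0$ is allowed by \cite{li} but is not the largest allowed. The next result, proved in Appendix~\ref{app:all}, covers all parameter values, without quantifying the failure.

\begin{proposition}\label{prop:all}
For every $M$, every $\sigma_0\in(0,1)$ and all $\eta,\alpha,\lambda,\Gamma>0$, each of \eqref{C1}--\eqref{C3} fails for some horizon $T$ on an instance with two tasks $n=\pm1$, $\|\bm{v}_n\|_\infty=1$ and $\|\w_1-\w_{-1}\|_\infty=2\sigma_0$.
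\end{proposition}

The bound \eqref{C1} is repeated for $M<N$ in \cite[Theorem~2]{li}, and it fails there too. If every $\w_n$ is parallel to $\bm{v}_n$, then $\err_{1,1}=0$ and so $F_2\ge0$. If also $A\ge B$, the right side of \eqref{C1} is at most zero.

We turn to what is true. On $\mathcal{S}$, the expert selected in a round $\tau>T_1$ sees only task $n_\tau$ from then on, so $\err_{\tau,t}\le\err_{\tau,\tau}$ by \eqref{eq:pyth}. Discarding these rounds gives, on $\mathcal{S}$ and for $t>T_1$,
\begin{equation}\label{eq:split}
(t-1)F_t\le(T_1-1)F_{T_1}+\sum_{\tau=1}^{T_1}(\err_{\tau,t}-\err_{\tau,T_1}).
\end{equation}
The last sum, which is absent from \eqref{C2}, has only $T_1$ terms. This accounts for the $1/t$ decay in both cases below.

\subsection{Case I: Ideal routing}

The calculation in \cite[Appendix~I]{li} uses $\E[\bP_t]=(s/d)\bI$, which ignores the signal column. It compares exploration with uniform routing, and it uses specialization afterwards. We make these premises into a model.

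\begin{definition}[Ideal model]\label{def:ideal}
The pairs $(n_t,m_t)$ are independent across rounds, with $n_t$ uniform. For $t\le T_1$, the route $m_t$ is uniform on $[M]$ and independent of $n_t$. For $t>T_1$, it is uniform on $\mathcal{M}_{n_t}$, where $\mathcal{M}_1,\dots,\mathcal{M}_N$ is a fixed partition of $[M]$ into sets of equal size. All entries of all $\mathbf{X}_t$ are independent standard Gaussians, independent of the tasks and routes.
\end{definition}

\begin{theorem}\label{thm:ideal}
In the ideal model, suppose $B>0$ and let $q:=1-(1-r)/M$.

1) For $2\le t\le T_1$,
\[
\E[F_t]=\frac1{t-1}\sum_{\tau=1}^{t-1}\E\Big[b\big(L_t^{(m_\tau)}\big)-b\big(L_\tau^{(m_\tau)}\big)+(1-r)\big(1-r^{L_t^{(m_\tau)}-L_\tau^{(m_\tau)}}\big)B\Big].
\]

2) For $T_1<t\le T$,
\[
\E[F_t]\le\frac{T_1-1}{t-1}\,\E[F_{T_1}]+\frac{T_1(1-q^{t-T_1})}{t-1}\big(B-\E[G_{T_1}]\big).
\]

3) If $T\ge2T_1$ or $A\ge B$, then
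\[
\E[G_T]<\frac1T\sum_{\tau=1}^T\E\Big[b\big(L_{T_1}^{(m_\tau)}\big)\Big].
\]
\end{theorem}

Appendix~\ref{app:ideal} contains the proof. The theorem compares with the original as follows.

1) \emph{Forgetting.} The additional term in part~1 has positive expectation, so here \eqref{C1} holds with its inequality reversed. The term appears because the distance from a task to itself is zero. The proof in \cite{li} replaces this zero by $B$ in both $\err_{\tau,t}$ and $\err_{\tau,\tau}$ and then subtracts the two upper bounds. Part~1 does not use the partition, so it also covers $M=1$. For $M=1$ and $t=2$ it gives $(r^2-r)A+(1-r)B$. This agrees with the two-task formula of \cite{lin} and exceeds the value in \cite[Proposition~4]{li} by $(1-r)^2B$.

2) \emph{Generalization error.} Part~3 is \eqref{C3} with its right side averaged. It holds although the experts keep moving after round $T_1$, because their gain on later tasks covers their loss on earlier ones.

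\subsection{Case II: Learned routing}

We now return to the data of Definition~\ref{def:data}. Let $W:=\max_n\|\w_n\|$ and $D:=\max_{n,n'}\|\w_n-\w_{n'}\|$. Call a round a \emph{switch} if its expert has been selected before and its task differs from that expert's previous task. Let $K_T$ be the number of switches up to round $T$.

\begin{theorem}\label{thm:learned}
The following hold for all $M$ and $N$ and every admissible router, including that of Section~\ref{sec:alg}.

1) For $2\le t\le T$ and every realization,
\[
F_t\le\frac1{t-1}\sum_{\tau<j\le t}\one\{m_j=m_\tau\}\,\|\w_{n_j}-\w_{n_\tau}\|^2 .
\]

2) Let $C_1:=T_1\big(\sqrt{W^2+T_1D^2}+2D\big)^2$. On $\mathcal{S}$, for $T_1<t\le T$,
\[
F_t\le\frac{T_1-1}{t-1}F_{T_1}+\frac{4T_1D\big(\sqrt{G_{T_1}}+D\big)}{t-1}\le\frac{C_1}{t-1}.
\]

3) If $s\ge3$, then with $\kappa:=\rho/(1-\sqrt\rho)^2$,
\[
\E[G_T]\le\frac{T-1}T\,\E[F_T]+\frac{\kappa\big(MW^2+D^2\,\E[K_T]\big)}T,
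\qquad
\E[G_T\one_{\mathcal{S}}]\le\frac{C_1+\kappa(MW^2+T_1D^2)}T .
\]
\end{theorem}

Appendix~\ref{app:learned} contains the proof. We note three consequences.

1) \emph{Forgetting.} By \eqref{eq:last}, part~1 is an equality at $t=2$ in the antipodal instance. Part~2 gives the decay that \eqref{C2} was meant to express, for every realization in $\mathcal{S}$.

2) \emph{Generalization error.} The right side of \eqref{C3} is never below $B/2$, whereas the last bound in part~3 tends to zero. So if $B>0$, $s\ge3$ and an admissible router specializes almost surely, then \eqref{C3} holds for all large $T$ in the original data model.

3) \emph{Expert number.} No lower bound on $M$ is needed. In \cite{li} the condition $M=\Omega(N\ln N)$ serves to obtain specialization, and Proposition~\ref{prop:gate} shows that it does not suffice.

\section{Conclusion}

The main theorem of \cite{li} is false as stated. Its gate need not specialize, and its calculation of forgetting omits terms even under ideal routing. The underlying message, that specialized experts stop accumulating forgetting, is correct and follows in a few lines from the Pythagorean identity. We have not determined which additional assumptions would make the gate \eqref{eq:gate} specialize. Any such result, for this gate or another admissible one, can be combined directly with Theorem~\ref{thm:learned}.

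\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
By \eqref{eq:update},
\[
\w_t^{(m_t)}-\z=(\bI-\bP_t)(\w_{t-1}^{(m_t)}-\z)+\bP_t(\w_{n_t}-\z).
\]
The two summands are orthogonal, which proves part~1.

For part~2, collect the Gaussian samples of round $t$ in $\mathbf{Z}\in\mathbb{R}^{d\times(s-1)}$. Let $\mathbf{O}$ be an orthogonal matrix whose first column has equal entries. Then $\mathbf{ZO}$ has the same law and column span as $\mathbf{Z}$, and $\x_t$ depends on $\mathbf{Z}$ only through the first column of $\mathbf{ZO}$. The other $s-2$ columns are thus independent of $\mathcal{H}_t$. Let $\bP'$ be the projection onto their span. Its law is rotation invariant and its trace is $s-2$, so $\E[\bI-\bP'\mid\mathcal{H}_t]=\rho\bI$. Since $\bI-\bP_t\preceq\bI-\bP'$, the claim follows from \eqref{eq:pyth} with $\z=\w_{n_t}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gate}}\label{app:gate}

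\begin{proof}
Implied constants depend only on $M$. Note that $\eta T=\mathcal{O}(1)$. Write $\x_t=n_t\uu+\bm{g}_t$, so that $\E\|\bm{g}_t\|^2\le\sigma_0^3$. By Markov's inequality, the event $\mathcal{G}$ that $\|\bm{g}_t\|\le\sigma_0$ for all $t\le T$ has probability at least $1-T\sigma_0=1-o(1)$. We bound the gate on $\mathcal{G}$.

By \eqref{eq:last}, the selected expert moves from a point of $\{\bm0,\pm\sigma_0\uu\}$ to $n_t\sigma_0\uu$. Hence $\|\bD_t\|\le2\sigma_0$ and $\|\bD_t\|\,n_t\uu=\bD_t$. As $L_t^{(m_t)}\le t$ and $\alpha\le\sigma_0$, we get
\[
c_t\x_t=\bD_t+\mathcal{O}(\sigma_0^2+\sigma_0/t)=\mathcal{O}(\sigma_0).
\]
Summing \eqref{eq:gate} gives the crude bound $\bth_t^{(m)}=\mathcal{O}(\eta T\sigma_0)=\mathcal{O}(\sigma_0)$, and so $\pi_t^{(m)}=1/M+\mathcal{O}(\sigma_0)$. Substituting this back into \eqref{eq:gate}, each gate step satisfies
\[
\bth_{t+1}^{(m)}-\bth_t^{(m)}=-\frac\eta M\Big(\one\{m=m_t\}-\frac1M\Big)\bD_t+\mathcal{O}(\eta\sigma_0^2+\eta\sigma_0/t).
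\]
Now $\sum_{j\le t}\one\{m=m_j\}\bD_j=\w_t^{(m)}$. For as long as the gate is updated, we therefore have
\[
\bth_{t+1}^{(m)}=-\frac\eta M\Big(\w_t^{(m)}-\frac1M\sum_{m'}\w_t^{(m')}\Big)+\mathcal{O}(\sigma_0^2+\eta\sigma_0\ln T)=\mathcal{O}(\sigma_0^{3/2}\ln T).
\]
Freezing preserves this bound. Thus on $\mathcal{G}$ we have $|h_t^{(m)}|\le\varepsilon\lambda$ for all $m$ and $t\le T$, with a deterministic $\varepsilon=\mathcal{O}(\sigma_0^{1/4}\ln T)=o(1)$.

If $\mathcal{G}$ holds and $m_t\ne m_t^\circ$, then two of the perturbations in round $t$ lie within $2\varepsilon\lambda$ of each other. Each pair does so with probability at most $4\varepsilon$. Hence $\PP(m_t\ne m_t^\circ)\le T\sigma_0+2M^2\varepsilon=o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

\begin{proof}
Here $A=\sigma_0^2$ and $B=2\sigma_0^2$. By \eqref{eq:last},
\begin{equation}\label{eq:antierr}
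\err_{\tau,\tau}=0,\qquad \err_{\tau,t}=2B\,\one\{n_\ell\ne n_\tau\},
\end{equation}
where $\ell$ is the last round up to $t$ with $m_\ell=m_\tau$.

Fix an integer $J\ge1$, and let $t\in\{T_1,T\}$ and $\tau\le t-J$. Let $\ell^\circ$ be the last $j\in(t-J,t]$ with $m_j^\circ=m_\tau^\circ$, or $\ell^\circ=t$ if there is none. Then $\ell^\circ>\tau$ and $\ell^\circ$ is independent of the tasks, so $\PP(n_{\ell^\circ}\ne n_\tau)=1/2$. We have $\ell=\ell^\circ$ whenever such a $j$ exists and $m_i=m_i^\circ$ for all $i\in\{\tau\}\cup(t-J,t]$. Proposition~\ref{prop:gate} therefore gives, uniformly in $\tau$,
\[
\big|\E[\err_{\tau,t}]/B-1\big|\le2\,\PP(\ell\ne\ell^\circ)\le2(1-1/M)^J+o(1).
\]
The remaining $J$ values of $\tau$ contribute $o(B)$ to the averages, because $T_1\to\infty$. Letting $\sigma_0\to0$ and then $J\to\infty$ shows that $\E[F_{T_1}]$, $\E[F_T]$ and $\E[G_T]$ are all $(1+o(1))B$.

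For the right sides, $b(L)=B(1-r^L/2)$ lies in $[B/2,B]$. So each summand in \eqref{C1} is at most $B/2$. In \eqref{C2} the factor $(T_1-1)/(2T_1-1)$ is below $1/2$. In \eqref{C3}, every $L\le T_1$ has $r^L\ge1-sT_1/d\ge1/2$, and so $b(L)\le3B/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:all}}\label{app:all}

\begin{proof}
Take the antipodal instance with $\mu=1$, $s\ge2$ and any $\sigma>0$. Then \eqref{eq:antierr} holds. Also $A=1+\sigma_0^2>2\sigma_0^2=B$, so $b$ is strictly decreasing. Given the past and $n_t$, the vector $\x_t$ has a positive density on $\mathbb{R}^d$. With positive conditional probability, therefore, $|h_t^{(m)}|<\min(\lambda,\Gamma)/4$ for all $m$. In that case every expert has a positive chance of being selected, and all experts are flagged if $t>T_1$.

It follows that $\PP(m_2=m_1,\,n_2\ne n_1)>0$, so $\E[F_2]>0$. The right side of \eqref{C1} is at most zero, so \eqref{C1} fails.

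It also follows that the event $\mathcal{Z}$ that the gate freezes in round $T_1+1$ has positive probability. Condition on any history of the first $T_1+1$ rounds in $\mathcal{Z}$. The later pairs $(n_t,m_t)$ are then i.i.d., and each of their $2M$ values has probability at least some $p>0$ determined by the frozen gate. For $T_1+1<\tau<t$, with conditional probability at least $p^2$ we have $m_\tau=m_t$ and $n_\tau\ne n_t$, and then $\err_{\tau,t}=2B$. All terms of $F_t$ are nonnegative, so
\[
\liminf_{t\to\infty}\E[F_t]\ge2B\,\E[p^2\one_{\mathcal{Z}}]>0 .
\]
The process does not depend on the horizon, so \eqref{C2} for all $T$ would force $\E[F_t]\to0$. Hence \eqref{C2} fails.

For \eqref{C3}, take $s=1$, $\bm{v}_n=n\uu$ and $\w_n=(1+n\sigma_0)\uu'$, where $\uu'$ is the second coordinate vector. The experts never leave $\bm0$, so $\E[G_T]=A$. Again $b(0)=A$ and $b$ is strictly decreasing. Since $L_{T_1}^{(m_1)}\ge1$, the right side of \eqref{C3} is less than $A$.
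\end{proof}

\section{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

\begin{proof}
Given the tasks and routes, the $\bP_t$ are independent, and rotation invariance gives $\E[\bP_t]=(1-r)\bI$. Let $\z$ be determined by the tasks and routes. By \eqref{eq:pyth}, training on task $n$ changes an expert's mean squared distance $Y$ from $\z$ to $rY+(1-r)\|\w_n-\z\|^2$. If expert $m$ is selected in rounds $j_1<\dots<j_L$ up to time $t$, then
\begin{equation}\label{eq:unroll}
\E\big[\|\w_t^{(m)}-\z\|^2\,\big|\,\text{tasks, routes}\big]=r^L\|\z\|^2+(1-r)\sum_{l=1}^Lr^{L-l}\|\w_{n_{j_l}}-\z\|^2 .
\end{equation}

\emph{Part 1.} Let $\tau\le t\le T_1$, $m=m_\tau$ and $\z=\w_{n_\tau}$. Average \eqref{eq:unroll} over the tasks, which in this period are independent of the routes. The mean of $\|\z\|^2$ is $A$. Each squared distance in the sum has mean $B$, except the one with $j_l=\tau$, which is zero. Thus
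\begin{equation}\label{eq:explore}
\E[\err_{\tau,t}]=\E\Big[b\big(L_t^{(m_\tau)}\big)-(1-r)\,r^{L_t^{(m_\tau)}-L_\tau^{(m_\tau)}}B\Big].
\end{equation}
Subtract the case $t=\tau$ and average over $\tau$.

\emph{Part 2.} In each round after $T_1$, an expert in $\mathcal{M}_\nu$ is selected with probability $1/M$, independently of the past, and always for task $\nu$. One such round therefore changes $Y$ to $qY+(1-q)\|\w_\nu-\z\|^2$, for any $\z$ fixed by the past. For $\tau\le T_1$, the index $\nu$ with $m_\tau\in\mathcal{M}_\nu$ is uniform and independent of $n_\tau$. Hence
\begin{equation}\label{eq:early}
\E[\err_{\tau,T_1+k}]=q^k\,\E[\err_{\tau,T_1}]+(1-q^k)B .
\end{equation}
The event $\mathcal{S}$ always holds in this model, so inserting \eqref{eq:early} into \eqref{eq:split} proves part~2.

\emph{Part 3.} Let $k=T-T_1$ and $b_\tau:=\E[b(L_{T_1}^{(m_\tau)})]\ge B/2$. For $\tau\le T_1$, \eqref{eq:explore} gives $\E[\err_{\tau,T_1}]<b_\tau$. By \eqref{eq:early},
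\[
\E[\err_{\tau,T}]-b_\tau<(1-q^k)(B-b_\tau).
\]
For $\tau>T_1$, condition on $(n_\tau,m_\tau)$. The mean squared distance of expert $m_\tau$ from $\w_{n_\tau}$ is multiplied by $r\le q$ in round $\tau$, and by $q$ in each of the other $k-1$ rounds after $T_1$. So
\[
\E[\err_{\tau,T}]\le q^k\,\E\|\w_{T_1}^{(m_\tau)}-\w_{n_\tau}\|^2=q^kb_\tau .
\]
The equality follows from \eqref{eq:unroll}. Indeed, the first $T_1$ rounds are independent of $(n_\tau,m_\tau)$, and $L_{T_1}^{(m)}$ has the same law for every $m$, so $L_{T_1}^{(m_\tau)}$ is independent of $n_\tau$. Summing over $\tau$ gives
\[
T\,\E[G_T]-\sum_{\tau=1}^Tb_\tau<(1-q^k)\Big(\sum_{\tau\le T_1}(B-b_\tau)-\sum_{\tau>T_1}b_\tau\Big).
\]
The last factor is at most $(T_1-k)B/2$, which is nonpositive if $T\ge2T_1$. It is also nonpositive if $A\ge B$, since then $b_\tau\ge B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learned}}\label{app:learned}

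\begin{proof}
\emph{Part 1.} By \eqref{eq:pyth}, training in round $j$ increases the selected expert's squared distance from $\z$ by at most $\|\w_{n_j}-\z\|^2$. Take $\z=\w_{n_\tau}$ and sum over the rounds $j\in(\tau,t]$ with $m_j=m_\tau$. This proves part~1. Summing from time $0$ instead gives
\begin{equation}\label{eq:crude}
\err_{\tau,t}\le W^2+tD^2 .
\end{equation}

\emph{Part 2.} Let $\tau\le T_1$ and $m=m_\tau$. On $\mathcal{S}$, expert $m$ receives at most one task $\nu$ after round $T_1$; if it receives none, put $\nu=n_\tau$. Its distance from $\w_\nu$ does not increase after $T_1$, so
\[
\sqrt{\err_{\tau,t}}\le\|\w_t^{(m)}-\w_\nu\|+D\le\|\w_{T_1}^{(m)}-\w_\nu\|+D\le\sqrt{\err_{\tau,T_1}}+2D .
\]
Square this and insert it into \eqref{eq:split}. The first inequality follows because $\sum_{\tau\le T_1}\sqrt{\err_{\tau,T_1}}\le T_1\sqrt{G_{T_1}}$ by Cauchy--Schwarz. The second follows from $(T_1-1)F_{T_1}\le T_1G_{T_1}$ and \eqref{eq:crude}.

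\emph{Part 3.} By definition,
\begin{equation}\label{eq:GF}
TG_T=(T-1)F_T+\sum_{\tau=1}^T\err_{\tau,\tau},
\end{equation}
so it remains to bound the last sum. Let $\tau^-$ be the last round before $\tau$ in which expert $m_\tau$ was selected. Put $a_\tau:=\sqrt{\err_{\tau^-,\tau^-}}$ and $\delta_\tau:=\|\w_{n_\tau}-\w_{n_{\tau^-}}\|$. If there is no such round, put $a_\tau:=0$ and $\delta_\tau:=\|\w_{n_\tau}\|$. In both cases $\|\w_{\tau-1}^{(m_\tau)}-\w_{n_\tau}\|\le a_\tau+\delta_\tau$.

Let $\chi_1\ge\chi_2\ge\cdots$ be indicators with $\chi_\tau$ measurable with respect to $\mathcal{H}_\tau$, and set
\[
H:=\E\sum_{\tau\le T}\chi_\tau\err_{\tau,\tau},\qquad V:=\E\sum_{\tau\le T}\chi_\tau\delta_\tau^2 .
\]
By \eqref{eq:crude}, $H$ is finite. The map $\tau\mapsto\tau^-$ is injective and $\chi_\tau\le\chi_{\tau^-}$, so $\E\sum_\tau\chi_\tau a_\tau^2\le H$. Part~2 of Lemma~\ref{lem:step} and Minkowski's inequality now give
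\[
\sqrt H\le\Big(\rho\,\E\sum_{\tau\le T}\chi_\tau(a_\tau+\delta_\tau)^2\Big)^{1/2}\le\sqrt\rho\,\big(\sqrt H+\sqrt V\big),
\]
that is, $H\le\kappa V$.

At most $M$ rounds have no predecessor $\tau^-$, and each of them has $\delta_\tau\le W$. Switches have $\delta_\tau\le D$, and all other rounds have $\delta_\tau=0$. Taking $\chi_\tau\equiv1$ gives $V\le MW^2+D^2\E[K_T]$, and \eqref{eq:GF} yields the first bound.

For the second bound, let $\chi_\tau$ indicate that no expert receives two different tasks in the rounds $(T_1,\tau]$. Then $\chi_\tau\ge\one_{\mathcal{S}}$. A switch with $\chi_\tau=1$ has $\tau^-\le T_1$, so by injectivity there are at most $T_1$ of them, and $V\le MW^2+T_1D^2$. Multiply \eqref{eq:GF} by $\one_{\mathcal{S}}$, take expectations, and use $(T-1)F_T\le C_1$ on $\mathcal{S}$ from the proof of part~2.
\end{proof}

\end{document}
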